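\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Optimal Weights for Data Valuation: the Exact Minimax Semivalue\\ for Dirichlet Mixtures of Data Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semivalue scores a training point by a weighted average of its marginal contributions at all cardinalities. Kwon and Zou, who introduced Beta Shapley, asked how an optimal weight can be defined and found. We solve this problem exactly in a minimax model. The data come from sources mixed in Dirichlet-distributed proportions. The utility is a linear signal plus arbitrary noise, whose mean square is bounded at each cardinality. A semivalue is judged by how well it recovers the average value of each source. For every sample size $n$, an explicit linear program gives the minimax weight among all semivalues with real weights.

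Suppose the signal is a sample average. If the Dirichlet concentration is one and the noise bound at cardinality $j$ is $\sigma^2/j$, then Data Shapley is exactly minimax, and is essentially the only minimax semivalue. At the same concentration, Beta$(1,\beta)$ with $\beta\ge3/4$ is exactly minimax for an explicit noise bound of order $j^{-\beta}$. If the bound is $\sigma^2(1/j+1/s)$, so that the noise has a floor, then Data Shapley can be suboptimal by an unbounded factor. In that case, for any concentration, Beta$(1+(n-1)/s,1)$ attains the minimax risk $(1+o(1))\sigma^2/\log\min(n,s)$ as $\min(n,s)\to\infty$. This asymptotic result extends to smooth nonlinear signals and to Lipschitz reweightings of the Dirichlet law that are bounded above and below.
\end{abstract}

\section{Introduction}

Training sets are often pooled from sources of unequal quality, such as vendors, annotators, or clean and mislabeled subpopulations. The proportions of the sources are rarely known in advance. Data valuation tries to reveal the differences in quality by retraining a model on subsets of the data. Its standard tools are semivalues \citep{dubey}, which average the marginal contributions of a point over the cardinality of the subset. Data Shapley uses the uniform weight \citep{ghorbani,jia}, and leave-one-out (LOO) uses only the largest cardinality.

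\citet{kwon} observed that marginal contributions at large cardinalities have a poor signal-to-noise ratio. They proposed the Beta$(\alpha,\beta)$ weights and found that Beta$(16,1)$ often outperforms Data Shapley. Their paper ends by asking how an optimal weight should be defined and obtained. Their appendix also suggests choosing $(\alpha,\beta)$ by the rate of convergence in their asymptotic theory, which rests on convergence to the influence function.

The main difficulty is dependence. The errors at different cardinalities come from the same learner and the same data, so their individual sizes do not seem to determine how to combine them. We show that, when the source proportions are random, the worst possible dependence can be computed exactly.

\paragraph{Our contributions}
We consider Dirichlet source proportions and utilities that equal a linear signal plus noise. The noise is restricted only through its mean square at each cardinality, so the learner need not be smooth, convex or stable. The risk is the worst-case squared error of the source averages of the values. Optimality always refers to the class of semivalues with real weights.
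\begin{itemize}
\item We compute the risk of every semivalue at every sample size (Theorem~\ref{thm:noise}). We obtain the minimax weight for all signal and noise curves from a linear program (Theorem~\ref{thm:lp}).
\item At Dirichlet concentration one, Data Shapley is exactly minimax for an averaged signal with root-$j$ noise. This characterizes its value differences without the efficiency axiom. Each Beta$(1,\beta)$ with $\beta\ge3/4$ is exactly minimax for an explicit mean-square bound of order $j^{-\beta}$ (Theorem~\ref{thm:closed}).
\item If root-$j$ noise stops decreasing near cardinality $s$, then Beta$(\alpha,1)$ with $\alpha=1+(n-1)/s$ is asymptotically minimax, constant included, whereas the risk of Data Shapley can diverge (Theorem~\ref{thm:floor}). The same weight is asymptotically minimax for estimating the source-level influence function of a smooth signal, also under bounded Lipschitz reweightings of the Dirichlet law (Theorem~\ref{thm:general}).
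\end{itemize}
In this model the two hyperparameters therefore have separate meanings: $\beta$ is the exponent at which the noise decays, and $\alpha$ records where it stops decaying.

\paragraph{Related works}
The closest optimality results concern perturbations of a fixed game. \citet{wang} show that the Banzhaf value has the largest safety margin against Euclidean perturbations of the table of all $2^n$ utilities. \citet{li} obtain weighted Banzhaf values for noise with a Kronecker covariance. Our noise is a function of the sampled data, has its own size at each cardinality, and has no prescribed covariance. The Shapley value also solves a weighted least squares problem \citep{charnes}, but so do other centered semivalues \citep{ruiz}, so least squares alone does not select a weight.

On the statistical side, \citet{wu} prove asymptotic normality of Data Shapley, and \citet{tamine} find its leading term for smooth functions of mean embeddings. \citet{liu} obtain root-$n$ population limits of semivalues for smooth penalized risk minimization and gradient flow. These works study given weights under regularity conditions. \citet{covert} fit scaling laws to marginal contributions, which motivates the signal curve below.

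One step of our proof uses the known orthogonal decomposition for P\'olya urns \citep{peccati}, whose eigenvalues also govern the beta--binomial Gibbs sampler \citep{diaconis}. We rederive it by the commutation method of \citet{fulman}. Our main inequality is proved by a reduction to three points, in the spirit of \citet{caputo}.

\section{Preliminaries}

Let $n\ge2$, $N=n-1$ and $[n]=\{1,\dots,n\}$. We write $(x)_k=x(x+1)\cdots(x+k-1)$ and $H_N=\sum_{j\le N}1/j$. For $S\subseteq[n]$, the utility $U(S)$ is the performance of the model trained on $Z_S=(Z_i)_{i\in S}$.

\begin{definition}[Semivalue]
Let $\Delta_j(i)$ be the mean of $U(S\cup\{i\})-U(S)$ over all $S\subseteq[n]\setminus\{i\}$ with $|S|=j-1$. For $p\in\mathbb R^n$ with $\sum_jp_j=1$, the semivalue with weight $p$ is $\psi_i=\sum_{j=1}^np_j\Delta_j(i)$.
\end{definition}

As in \citet{kwon}, the weights may have either sign. A probability measure $\xi$ on $[0,1]$ gives the weight $p_j=\binom{N}{j-1}\int t^{j-1}(1-t)^{n-j}\,d\xi(t)$. Beta$(\alpha,\beta)$ corresponds to a density proportional to $t^{\beta-1}(1-t)^{\alpha-1}$, and Data Shapley is Beta$(1,1)$. The Banzhaf value and LOO correspond to point masses at $1/2$ and $1$.

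\paragraph{Data}
Let $\cT$ be a standard Borel space of sources, let $Q$ be a probability measure on $\cT$ that is not a point mass, and let $\theta>0$. The source proportions $P$ follow the Dirichlet process with concentration $\theta$ and mean $Q$ \citep{ferguson}. For finite $\cT$ this is the ordinary Dirichlet distribution. Given $P$, the sources $T_1,T_2,\dots$ are i.i.d.\ from $P$. By \citet{blackwell},
\begin{equation}\label{eq:urn}
T_{j+1}\mid T_1,\dots,T_j\ \sim\ \frac{\theta Q+\sum_{i\le j}\delta_{T_i}}{\theta+j}.
\end{equation}
A data point is $Z_i=(T_i,X_i)$, where the $X_i$ are i.i.d.\ uniform variables independent of $P$ and the sources. Inputs and labels may be any functions of $Z_i$, so each source can have an arbitrary distribution.

The basic example has two sources, clean and mislabeled, with the Jeffreys prior Beta$(1/2,1/2)$ on the mislabeled fraction. In this example $\theta=1$.

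\paragraph{Utilities}
Fix a positive signal curve $(\gamma_j)_{j\in[N]}$ and a positive noise curve $(\eps_j)_{j\in[N]}$. We consider all utilities of the form
\begin{equation}\label{eq:model}
U(S)=a_j+\frac{\gamma_j}{j}\sum_{i\in S}f(Z_i)+R(S),\qquad \E R(S)^2\le\eps_j^2,\qquad j=|S|\in[N].
\end{equation}
The constants $a_j$ and the square-integrable quality function $f$ are unknown and unrestricted. For each $j$, the noise $R(S)$ is any symmetric function of $Z_S$. It may also depend on an independent random element $\omega$, such as a training seed or a validation set. We call such an $R$ \emph{admissible}. The values $U(\emptyset)$ and $U([n])$ play no role.

The choice $\gamma_j=1$, $\eps_j^2=\sigma^2/j$ describes a learner whose utility converges at the root-$j$ rate to a linear function of $P$. The choice $\gamma_j=j$ gives a noisy additive game.

\paragraph{Risk}
For $v\in\mathbb R^n$, let $(\Pi v)_i$ be the mean of $v$ over the points with source $T_i$, minus the mean of $v$ over all points. Thus $\Pi$ is the orthogonal projection onto the vectors that sum to zero and are constant on each source. For a random vector, put $\|v\|^2=\E[n^{-1}\sum_iv_i^2]$. We also write $f$ for the vector $(f(Z_i))_{i\in[n]}$. Rescaling does not affect how values are compared, so we give each semivalue its best scale.

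\begin{definition}[Risk]
The risk of the weight $p$ is
\[
\cR(p)=\inf_{\kappa\in\mathbb R}\ \sup_{a,f,R}\ \|\kappa\,\Pi\psi-\Pi f\|^2,
\]
where the supremum is over the model \eqref{eq:model}. The minimax risk is $\cR^*=\inf_p\cR(p)$.
\end{definition}

Computing $\psi$ does not require the source labels. In the basic example, $\Pi\psi$ measures the gap between the clean and mislabeled groups, the quantity that \citet{kwon} examine when they compare cardinalities. If $f$ and $R$ depend on the points only through the $T_i$, as for discrete data, then $\Pi$ only centers, and our results describe individual values.

In general, averaging within sources is needed. Take $\gamma_j=1$, $\eps_j^2=\sigma^2/j$, and a function $f_0$ with $\E[f_0(Z_1)\mid T_1]=0$ and $\E f_0(Z_1)^2=\sigma^2$. Then $|S|^{-1}\sum_{i\in S}f_0(Z_i)$ is both a signal and an admissible noise, and no method can distinguish the two.

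\section{Theoretical analysis of the noise in a semivalue}

We first pass to coordinates in which the cardinalities separate. Let $O_j(U)_i$ be the mean of $U(S)$ over the sets of size $j$ that omit $i$. For a weight $p$ and a vector $\mu\in\mathbb R^N$, define
\[
m_j=\frac{n-j}{j}\,p_j+p_{j+1},\qquad
\Phi_\mu(U)=-N\sum_{j=1}^N\mu_j\,\Pi O_j(U),\qquad
r(\mu)=\sup_{R\text{ admissible}}\|\Phi_\mu(R)\|^2 .
\]
The first part of the next proposition is a standard fact about centered semivalues; see \citet{ruiz}.

\begin{proposition}\label{prop:reduce}
The differences $\psi_i-\psi_l$ depend on $p$ only through $m$, and $\Pi\psi=\Phi_{m/N}(U)$. The vectors $m$ that arise from semivalues are exactly those with $\sum_jjm_j=N$. If $\sum_jm_j\gamma_j=0$, then $\cR(p)=\infty$. Otherwise $\cR(p)=r(\mu)$, where $\mu=m/\sum_jm_j\gamma_j$.
\end{proposition}

For a weight given by a measure $\xi$,
\begin{equation}\label{eq:beta}
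m_j=\binom Nj\int t^{j-1}(1-t)^{N-j}\,d\xi(t),
\quad\text{so Beta}(\alpha,\beta)\text{ has}\quad
m_j\propto\frac{(\beta)_{j-1}}{j!}\,\frac{(\alpha)_{N-j}}{(N-j)!}.
\end{equation}
In particular, Data Shapley has $m_j=1/j$.

To evaluate $r(\mu)$, define for integers $j,k\ge0$
\[
e_j=j(j+\theta-1),\qquad
\lambda_{j,k}=\frac{j(j-1)\cdots(j-k+1)}{(j+\theta)_k}.
\]
Note that $\lambda_{j,0}=1$, and that $\lambda_{j,k}=0$ exactly when $k>j$. Hence the vectors $(\lambda_{j,k})_{j\in[N]}$, $k\in[N]$, form a basis of $\mathbb R^N$. Let $\cC$ be the cone of their nonnegative combinations.

\begin{theorem}[Exact worst-case noise]\label{thm:noise}
For every $n\ge2$, $\theta>0$ and $\mu\in\mathbb R^N$,
\begin{equation}\label{eq:exact}
r(\mu)=\frac{N^2}{e_n}\,\max_{g\in\cC\setminus\{0\}}
\frac{\big(\sum_j|\mu_j|\eps_j\sqrt{g_j}\big)^2}{\sum_jg_j/e_j}
\ \le\ \frac{N^2}{e_n}\sum_{j=1}^Ne_j\mu_j^2\eps_j^2 .
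\end{equation}
For any $\cT_0\subset\cT$ with $0<Q(\cT_0)<1$, the worst case is attained by a noise that depends only on $|S|$ and on the number of points of $S$ with source in $\cT_0$.
\end{theorem}

The formula depends on the data model only through $\theta$. Its upper bound has no cross terms, although the errors at different cardinalities may be strongly dependent. For example, when $\theta=1$, the Data Shapley values of any square-integrable utility satisfy
\[
\|\Pi\psi\|^2\le\frac1{n^2}\sum_{j=1}^{N}\operatorname{Var}U([j]).
\]

\begin{remark}
The randomness of $P$ is essential. If $P$ were fixed, the sample average of a centered function of the source would have mean square of order $1/j$, and would imitate the signal at every cardinality. When $P$ is random, the same average has a mean square bounded away from zero. Theorem~\ref{thm:noise} determines how far a small noise can still imitate the signal at many cardinalities at once.
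\end{remark}

\section{Proposed minimax weights}

\subsection{Arbitrary signal and noise curves}

Let $\rho_j=\gamma_j^2/\eps_j^2$, and consider the dual pair of linear programs
\begin{align}
J&=\min\Big\{\sum_j\frac{g_j}{e_j}\ :\ g\in\cC,\ g_j\ge\rho_j\text{ for all }j\in[N]\Big\}\label{eq:primal}\\
&=\max\Big\{\sum_jy_j\rho_j\ :\ y\ge0,\ \sum_jy_j\lambda_{j,k}\le\frac{\lambda_{N,k}}{e_k}\text{ for all }k\in[N]\Big\}.\label{eq:dual}
\end{align}

\begin{theorem}[The minimax semivalue]\label{thm:lp}
In the model \eqref{eq:model}, for all $n\ge2$, $\theta>0$ and positive curves $\gamma$ and $\eps$,
\[
\cR^*=\frac{N^2}{e_nJ}.
\]
If $y$ solves \eqref{eq:dual}, then every semivalue with $m_j\propto y_j\gamma_j/\eps_j^2$ is minimax. If $\rho\in\cC$, then $J=\sum_j\rho_j/e_j$, and one may take
\begin{equation}\label{eq:rule}
m_j\ \propto\ \frac{\gamma_j}{j(j+\theta-1)\,\eps_j^2}.
\end{equation}
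If $\rho$ is in the interior of $\cC$, then every minimax semivalue satisfies \eqref{eq:rule}.
\end{theorem}

The program \eqref{eq:dual} has $N$ nonnegative variables and $N$ constraints, and involves no model fitting. To recover a weight from $m$, normalize so that $\sum_jjm_j=N$, choose any $p_1$, and set $p_{j+1}=m_j-(n-j)p_j/j$.

\subsection{When Beta Shapley is optimal}

We call a semivalue \emph{uniquely minimax} if it is minimax and every minimax semivalue gives the same differences $\psi_i-\psi_l$ on every game.

\begin{theorem}[Closed forms]\label{thm:closed}
The following statements hold in the model \eqref{eq:model} for every $n\ge2$.
\begin{enumerate}
\item[(i)] Let $\theta=1$. If $\gamma_j=1$ and $\eps_j^2=\sigma^2/j$, then Data Shapley is uniquely minimax, and
\[
\cR^*=\Big(1-\frac1n\Big)^2\frac{\sigma^2}{H_{n-1}}.
\]
Data Shapley is also uniquely minimax if $\gamma_j=j$ and $\eps_j=\sigma$.
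\item[(ii)] Let $\theta=1$, $\gamma_j=1$ and $\beta\ge3/4$. Then Beta$(1,\beta)$ is uniquely minimax for the noise curve
\[
\eps_j^2=\sigma^2\frac{(j-1)!}{j\,(\beta)_{j-1}}\ \sim\ \sigma^2\,\Gamma(\beta)\,j^{-\beta}.
\]
\item[(iii)] Let $\theta>0$, $\gamma_j=1$ and $\eps_j^2=\sigma^2(1/j+1/s)$, where $s=\infty$ or $s-\theta$ is a nonnegative integer. Then a minimax semivalue is given by
\[
m_j\propto\frac1{(j+\theta-1)(1+j/s)}.
\]
\item[(iv)] Let $\theta>0$. If $\rho_j\le\rho_1\,j(1+\theta)/(j+\theta)$ for all $j$, then the first marginal contribution $\Delta_1$ is minimax. This applies in particular if $\rho$ is nonincreasing.
\end{enumerate}
\end{theorem}

For a numerical example, take the first setting of (i) with $n=200$. By \eqref{eq:exact}, the risks of Data Shapley, $\Delta_1$ and LOO are $\sigma^2N^2/(n^2H_N)$, $\sigma^2N/(2n)$ and $\sigma^2N^3/n^2$. These are about $0.17\sigma^2$, $0.50\sigma^2$ and $197\sigma^2$.

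Relative to Data Shapley, the coefficients in (iii) are multiplied by $j/\{(j+\theta-1)(1+j/s)\}$. When $1\ll\theta\ll s$, this factor suppresses the cardinalities below $\theta$ and those above $s$. It agrees qualitatively with the experiments of \citet{kwon}, where concentrating on either extreme performed worse than an intermediate weight.

The next result shows that the Beta family is asymptotically sufficient when the noise has a floor.

\begin{theorem}[The optimal $\alpha$]\label{thm:floor}
Fix $\theta>0$. Let $\gamma_j=1$ and $\eps_j^2=\sigma^2(1/j+1/s)$ with $s\in[1,\infty]$, and put $\Lambda=\log\min(n,s)$.
\begin{enumerate}
\item[(i)] As $\Lambda\to\infty$, both $\cR^*$ and the risk of Beta$(1+N/s,1)$ equal $\sigma^2\Lambda^{-1}\{1+O(\Lambda^{-1})\}$.
\item[(ii)] The risk of Data Shapley is at least $c\,\sigma^2N/(sH_N^2)$.
\item[(iii)] LOO, the Banzhaf value, and each fixed Beta$(\alpha,\beta)$ with $\beta\neq1$ have risk at least $c\,\sigma^2$.
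\end{enumerate}
The constants are positive and depend only on $\theta$ and, in (iii), on $(\alpha,\beta)$.
\end{theorem}

Data Shapley is the only efficient semivalue. In the setting of Theorem~\ref{thm:closed}(i), the efficiency axiom therefore costs nothing. With a fixed noise floor, it costs an unbounded factor as $n\to\infty$, since the risk of $\Delta_1$ stays bounded.

A finite validation set is one reason to allow a floor. Suppose population accuracy satisfies \eqref{eq:model} with $\gamma_j=1$ and $\eps_j^2=\sigma^2/j$. Measuring accuracy on $n_{\rm val}$ independent test points adds a conditionally centered error of variance at most $1/(4n_{\rm val})$. The measured utility then belongs to the class with $s=4\sigma^2n_{\rm val}$. For that class, Theorem~\ref{thm:floor} gives $\alpha=1+N/(4\sigma^2n_{\rm val})$.

\paragraph{Nonlinear signals and other mixing laws}
Let $\varphi$ map $\cT$ measurably into the unit ball of a separable Hilbert space. Write $P\varphi=\int\varphi\,dP$ and $\bar\varphi_S=|S|^{-1}\sum_{i\in S}\varphi(T_i)$. Let $V$ be a real function on this space with a Lipschitz gradient, and consider
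\begin{equation}\label{eq:nonlinear}
U(S)=a_j+V(\bar\varphi_S)+R(S),\qquad \E R(S)^2\le\sigma^2(1/j+1/s),\qquad j=|S|.
\end{equation}
Every utility with $\E\{U(S)-V(P\varphi)\}^2=O(1/|S|)$ has this form, with $s=\infty$ and some $\sigma$. The target is now the influence function of the source,
\[
\mathcal I_i=\langle\nabla V(P\varphi),\,\varphi(T_i)-P\varphi\rangle .
\]
We scale each semivalue to be exact on sample averages. That is, we use $\Phi_\mu$ with $\sum_j\mu_j=1$.

\begin{theorem}[Estimation of the influence function]\label{thm:general}
Suppose the law of $P$ has density $h(P\varphi)$ with respect to the Dirichlet process, where $h$ is Lipschitz and lies between two positive constants. Fix $\theta,Q,\varphi,V,h$ and $\sigma>0$. As $\Lambda=\log\min(n,s)\to\infty$,
\[
\inf_{\sum_j\mu_j=1}\ \sup_{U\text{ as in }\eqref{eq:nonlinear}}\|\Phi_\mu(U)-\mathcal I\|^2=(1+o(1))\frac{\sigma^2}{\Lambda},
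\]
where all expectations are under this law. Beta$(1+N/s,1)$ attains the right-hand side. In particular, Data Shapley attains it when $s=\infty$.
\end{theorem}

For finitely many sources, the theorem covers every Lipschitz density on the simplex that is bounded away from zero. The leading constant does not depend on this density or on the number of sources.

\section{Concluding remarks}

We have determined the minimax cardinality weight for valuing sources that are mixed in Dirichlet proportions. The solution accounts for both Data Shapley and Beta Shapley. At concentration one, the uniform weight is exactly optimal for an averaged signal with root-$j$ noise. Other decay exponents lead to other values of $\beta$, and a noise floor leads to $\alpha>1$.

The results have several limits. We compare semivalues only, and nonlinear rules or rules that use the source labels may do better. The risk is a worst case, so another weight can be preferable for a particular learner. The lower bounds allow the utility to depend on the sources of the points. We treat the curves $\gamma$ and $\eps$ as known, ignore Monte Carlo error, and report no experiments. Estimating the two curves and including a retraining budget in the linear program are natural next problems.

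\appendix

\section{Identities for the cone}

Since $e_j-e_k=(j-k)(j+k+\theta-1)$, the definition of $\lambda_{j,k}$ gives, for $j\ge1$,
\begin{equation}\label{eq:l1}
\lambda_{j-1,k}=\Big(1-\frac{e_k}{e_j}\Big)\lambda_{j,k},
\qquad\text{and hence}\qquad
\sum_{j=1}^N\frac{\lambda_{j,k}}{e_j}=\frac{\lambda_{N,k}}{e_k}\quad(k\ge1).
\end{equation}
We also have $(j-l+1)\lambda_{j,l-1}=(j+\theta+l-1)\lambda_{j,l}$. Therefore $t_l=(j-l)\lambda_{j,l}$ satisfies $t_{l-1}-t_l=(2l+\theta-1)\lambda_{j,l}$, and summing over $l>k$ gives
\begin{equation}\label{eq:l2}
j\,\lambda_{j,k}=k\,\lambda_{j,k}+\sum_{l>k}(2l+\theta-1)\lambda_{j,l}\qquad(k\ge0).
\end{equation}
Similarly, for an integer $K\ge1$, the sequence $t_l=(j-l)(K-l)\lambda_{j,l}\lambda_{K,l}$ satisfies
\[
t_{l-1}-t_l=(j+K+\theta-1)(2l+\theta-1)\lambda_{j,l}\lambda_{K,l}.
\]
Summing over $l\ge1$ gives
\begin{equation}\label{eq:l3}
\frac{jK}{j+K+\theta-1}=\sum_{l\ge1}(2l+\theta-1)\lambda_{K,l}\,\lambda_{j,l}.
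\end{equation}
We use three consequences of \eqref{eq:l2} and \eqref{eq:l3}.
\begin{itemize}
\item[(C1)] If $g\in\cC$ and $t\ge0$, then $((j+t)g_j)_j\in\cC$.
\item[(C2)] The vectors $(j)_j$ and $(j^2)_j$ have all basis coefficients positive, so they are interior points of $\cC$.
\item[(C3)] If $s-\theta$ is a nonnegative integer, then $(j/(1+j/s))_j\in\cC$.
\end{itemize}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Let $b\in\mathbb R^n$ sum to zero, and write $b(S)=\sum_{i\in S}b_i=-\sum_{i\notin S}b_i$. Collecting the coefficient of each $U(S)$ gives
\[
\sum_ib_i\psi_i=\sum_{j=1}^N\Bigg[\frac{p_j}{\binom N{j-1}}+\frac{p_{j+1}}{\binom Nj}\Bigg]\sum_{|S|=j}b(S)U(S).
\]
The bracket equals $m_j/\binom Nj$. Also
\begin{equation}\label{eq:O}
\sum_ib_iO_j(U)_i=-\binom Nj^{-1}\sum_{|S|=j}b(S)U(S).
\end{equation}
Thus $\psi+\sum_jm_jO_j(U)$ is a constant vector, which proves the first assertion.

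The map $p\mapsto m$ takes $\mathbb R^n$ onto $\mathbb R^N$, and $\sum_jjm_j=N\sum_jp_j$. This proves the second assertion.

In the model \eqref{eq:model}, the signal contributes $\gamma_j\{\sum_lf(Z_l)-f(Z_i)\}/N$ to $O_j(U)_i$. With $\mu=\kappa m/N$ we therefore have
\[
\kappa\Pi\psi-\Pi f=\Big(\sum_j\mu_j\gamma_j-1\Big)\Pi f+\Phi_\mu(R).
\]
Because $Q$ is not a point mass, $\|\Pi f\|$ can be arbitrarily large. The supremum is thus infinite unless $\sum_j\mu_j\gamma_j=1$, in which case it equals $r(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Call a square-integrable vector $b=b(Z_1,\dots,Z_n)\in\mathbb R^n$ a \emph{contrast} if $\Pi b=b$ and permuting the points permutes the entries of $b$ accordingly. Then $\E b_n=0$ and $\|b\|^2=\E b_n^2$. Put
\[
M_j=\E[b_n\mid Z_{[j]}],\qquad g_j=\E M_j^2\qquad(j\in[N]).
\]
Each $M_j$ is symmetric in its arguments. We call $g$ the \emph{profile} of $b$. Steps 1--3 show that every profile satisfies
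\begin{equation}\label{eq:profile}
\sum_{j=1}^N\frac{g_j}{e_j}\le\frac{\|b\|^2}{e_n}
\qquad\text{and}\qquad g\in\cC,
\end{equation}
and that every $g\in\cC$ is the profile of a contrast for which equality holds.

\medskip\noindent[Step 1] \emph{The inequality in \eqref{eq:profile}.}
Draw one more point $Z_{n+1}$. For distinct $i,l\in[n+1]$, let $B_{il}$ be the entry that $b$ assigns to point $i$ in the data set $Z_{[n+1]\setminus\{l\}}$. For $(i,k,l)=(1,n,n+1)$, set
\[
x_i=B_{ki}-B_{li},\qquad x_k=B_{lk}-B_{ik},\qquad x_l=B_{il}-B_{kl}.
\]
A contrast is constant on sources. Hence $T_k=T_l$ implies $x_i=0$, and likewise for the other two pairs. We claim that
\begin{equation}\label{eq:three}
(x_k+x_l)^2\mathbf 1_{T_k\neq T_l}+(x_l+x_i)^2\mathbf 1_{T_l\neq T_i}+(x_i+x_k)^2\mathbf 1_{T_i\neq T_k}\ \ge\ x_i^2+x_k^2+x_l^2 .
\end{equation}
If the three sources are distinct, the left side exceeds the right side by $(x_i+x_k+x_l)^2$. If exactly two coincide, say $T_k=T_l$, both sides equal $x_k^2+x_l^2$. If all three coincide, both sides vanish. This proves \eqref{eq:three}.

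Let $W=b_1-b_n$, and let $W'$ be the same quantity with $Z_n$ replaced by $Z_{n+1}$. Then $x_l=W$ and $x_k=-W'$. By exchangeability, the three terms on each side of \eqref{eq:three} have equal expectations. Therefore
\[
\E W^2\le\E\big[(W-W')^2\mathbf 1_{T_n\neq T_{n+1}}\big].
\]
By \eqref{eq:urn}, we can generate $T_{n+1}$ by copying $T_n$ with probability $1/(n+\theta)$, and otherwise drawing it afresh from the predictive law given $T_{[n-1]}$. In the first case the indicator vanishes. In the second case, $W$ and $W'$ are conditionally i.i.d.\ given $Z_{[n-1]}$. With $\bar W=\E[W\mid Z_{[n-1]}]$, we obtain
\[
\E W^2\le\frac{2(n+\theta-1)}{n+\theta}\big(\E W^2-\E\bar W^2\big).
\]
The entries of $b$ are exchangeable and sum to zero, so $\E W^2=2n\|b\|^2/(n-1)$. Rearranging gives
\begin{equation}\label{eq:onestep}
\frac{(n-1)^2}{n^2}\,\E\bar W^2
\le\frac{(n-1)(n+\theta-2)}{n(n+\theta-1)}\|b\|^2
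=\frac{e_{n-1}}{e_n}\|b\|^2 .
\end{equation}

For $i\in[n-1]$, define
\[
b_i^-=M_{n-1}+\frac{n-1}{n}\,\E[b_i-b_n\mid Z_{[n-1]}].
\]
Since $\sum_{i<n}(b_i-b_n)=-nb_n$, this vector sums to zero. It is constant on sources and equivariant, so it is a contrast for $n-1$ points. For $j\le n-2$, exchangeability gives $\E[b_{n-1}-b_n\mid Z_{[j]}]=0$, so $\E[b^-_{n-1}\mid Z_{[j]}]=M_j$. The profile of $b^-$ is thus $(g_1,\dots,g_{n-2})$.

We have $\E[b_1^-M_{n-1}]=0$, because $M_{n-1}$ is symmetric and $b^-$ sums to zero. The left side of \eqref{eq:onestep} is therefore $\E(b_1^--M_{n-1})^2=\|b^-\|^2+g_{n-1}$, where $\|b^-\|^2=\E(b_1^-)^2$. Hence
\[
\frac{g_{n-1}}{e_{n-1}}+\frac{\|b^-\|^2}{e_{n-1}}\le\frac{\|b\|^2}{e_n}.
\]
Iterating down to one point proves the inequality in \eqref{eq:profile}.

\medskip\noindent[Step 2] \emph{Profiles lie in $\cC$.}
We first treat functions of the sources alone. Let $\mathcal H_j$ be the space of symmetric square-integrable functions of $T_{[j]}$, and let $D_j:\mathcal H_j\to\mathcal H_{j-1}$ be conditional expectation. Its adjoint is $D_j^*G=j^{-1}\sum_{i\le j}G(T_{[j]\setminus\{i\}})$.

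For each $i\le j$, the law \eqref{eq:urn} is a mixture of $\delta_{T_i}$, with weight $1/(j+\theta)$, and the predictive law given $T_{[j]\setminus\{i\}}$. For $F\in\mathcal H_j$ this gives
\[
D_{j+1}D_{j+1}^*F=\frac1{j+1}\Big[F+\frac{j}{j+\theta}F+\frac{e_j}{j+\theta}D_j^*D_jF\Big].
\]
Define the self-adjoint operators $L_0=0$ and $L_j=e_j(\mathrm{Id}-D_j^*D_j)$. Since $e_{j+1}-e_j=2j+\theta$, the last display implies
\begin{equation}\label{eq:commute}
L_j=e_{j+1}(\mathrm{Id}-D_{j+1}D_{j+1}^*),
\qquad\text{and hence}\qquad D_{j+1}L_{j+1}=L_jD_{j+1}.
\end{equation}
The polynomial $\pi_j(x)=\prod_{k=0}^j(x-e_k)$ annihilates $L_j$. Indeed, by induction,
\[
\pi_j(L_j)=-e_jD_j^*D_j\,\pi_{j-1}(L_j)=-e_jD_j^*\,\pi_{j-1}(L_{j-1})\,D_j=0 .
\]
So $\mathcal H_j$ is the orthogonal sum of the eigenspaces of $L_j$ for the distinct numbers $e_0,\dots,e_j$. The map $D_j$ sends the $e_k$-eigenspace of $L_j$ into that of $L_{j-1}$, and multiplies squared norms there by $1-e_k/e_j$. If $F\in\mathcal H_N$ has eigencomponents $F^{(k)}$, then \eqref{eq:l1} yields
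\begin{equation}\label{eq:spectral}
\E\big(\E[F\mid T_{[j]}]\big)^2=\sum_{k=0}^N\frac{\E(F^{(k)})^2}{\lambda_{N,k}}\,\lambda_{j,k}\qquad(0\le j\le N).
\end{equation}

Now let $b$ be a contrast. Apply the decomposition of \citet{hoeffding} to $M_N$ in the variables $X_i$, with the sources fixed. This gives $M_N=\sum_{A\subseteq[N]}G_A(T_{[N]},X_A)$, where $G_A$ integrates to zero in each $X_i$ with $i\in A$. Conditioning on $Z_{[j]}$ annihilates the terms with $A\not\subseteq[j]$ and leaves the other terms orthogonal. By symmetry,
\[
g_j=\sum_{d=0}^j\binom jd\,\E\big(\E[G_{[d]}\mid Z_{[j]}]\big)^2 .
\]
Given $Z_{[d]}$, the function $G_{[d]}$ is symmetric in $T_{d+1},\dots,T_N$, and these sources follow \eqref{eq:urn} with concentration $\theta+d$. Apply \eqref{eq:spectral} conditionally, and then average over $Z_{[d]}$. It follows that $g$ is a nonnegative combination of the sequences
\[
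\binom jd\frac{(j-d)(j-d-1)\cdots(j-d-k+1)}{(j+\theta)_k}
=\frac{(j+\theta+k)_d}{d!}\,\lambda_{j,d+k},\qquad d+k\le N .
\]
The coefficient for $d=k=0$ is $(\E b_n)^2=0$. Every other sequence lies in $\cC$ by (C1). Thus $g\in\cC$.

\medskip\noindent[Step 3] \emph{Every $g\in\cC$ is attained with equality.}
The functions of $\#\{i\le j:T_i\in\cT_0\}$ form a subspace of $\mathcal H_j$ of dimension $j+1$. The operators $D_j$ and $D_j^*$ map these subspaces into one another. By dimension, $D_k$ annihilates a nonzero function of this kind, which is an $e_k$-eigenvector of $L_k$.

For $j\ge k$, \eqref{eq:commute} shows that $D_{j+1}^*$ maps $e_k$-eigenvectors to $e_k$-eigenvectors and multiplies their squared norms by $1-e_k/e_{j+1}>0$. Hence, for each $k\in[N]$, the operator $L_N$ has a unit $e_k$-eigenvector $F_k$ that depends only on the count.

For $F=\sum_{k=1}^Nw_kF_k$, define the contrast
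\[
b_i=F(T_{[n]\setminus\{i\}})-\frac1n\sum_{l=1}^nF(T_{[n]\setminus\{l\}}).
\]
By \eqref{eq:commute}, $M_N=(\mathrm{Id}-D_nD_n^*)F=L_NF/e_n$. The second term of $b_n$ is symmetric in all $n$ points, so it is orthogonal to $b_n$. Consequently, using also \eqref{eq:spectral},
\[
\|b\|^2=\E[b_nF(T_{[N]})]=\frac1{e_n}\sum_kw_k^2e_k,
\qquad
g_j=\sum_k\frac{w_k^2e_k^2}{e_n^2\,\lambda_{N,k}}\,\lambda_{j,k}.
\]
By \eqref{eq:l1}, $\sum_jg_j/e_j=\|b\|^2/e_n$. As $w$ varies, $g$ ranges over all of $\cC$.

\medskip\noindent[Step 4] \emph{Duality.}
Let $\Theta$ be the maximum in \eqref{eq:exact}. It exists because the ratio is continuous and invariant under scaling. For a contrast $b$ and an admissible $R$ that does not depend on $\omega$, exchangeability gives
\begin{equation}\label{eq:pair}
\E\Big[\frac1n\sum_ib_i\Phi_\mu(R)_i\Big]
=-N\sum_j\mu_j\E[b_nR([j])]
=-N\sum_j\mu_j\E[M_jR([j])].
\end{equation}
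The vector $b=\Phi_\mu(R)$ is itself a contrast. For this choice, \eqref{eq:pair} and \eqref{eq:profile} give
\[
\|b\|^2\le N\sum_j|\mu_j|\eps_j\sqrt{g_j}\le N\Big(\Theta\sum_j\frac{g_j}{e_j}\Big)^{1/2}\le N\sqrt{\Theta/e_n}\,\|b\|.
\]
If $R$ depends on $\omega$, include $\omega$ in the conditioning that defines $M_j$. Both parts of \eqref{eq:profile} survive averaging over $\omega$, so the same bound holds. Thus $r(\mu)\le N^2\Theta/e_n$.

Conversely, take a maximizing $g$ and its contrast $b$ from Step 3. Define the noise at cardinality $j$ to be the symmetric function $-\operatorname{sign}(\mu_j)\eps_jM_j/\sqrt{g_j}$, or zero if $g_j=0$. It is admissible and depends only on the count. By \eqref{eq:pair},
\[
\|\Phi_\mu(R)\|\ge\frac{N\sum_j|\mu_j|\eps_j\sqrt{g_j}}{\|b\|}=N\sqrt{\Theta/e_n}.
\]
The final inequality in \eqref{eq:exact} is the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
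Write $g_j=\sum_kc_k\lambda_{j,k}$ with $c\ge0$. By \eqref{eq:l1}, the objective of \eqref{eq:primal} is $\sum_kc_k\lambda_{N,k}/e_k$, so \eqref{eq:dual} is its dual. A large multiple of $(\lambda_{j,1})_j$ is feasible. Hence both optima are attained, and they have a common value $J>0$.

Insert an optimal $g$ into \eqref{eq:exact}. Since $\eps_j\sqrt{g_j}\ge\gamma_j$, every $\mu\in\mathbb R^N$ satisfies
\begin{equation}\label{eq:lower}
r(\mu)\ge\frac{N^2}{e_nJ}\Big(\sum_j|\mu_j|\gamma_j\Big)^2 .
\end{equation}
By Proposition~\ref{prop:reduce}, $\cR^*\ge N^2/(e_nJ)$.

Next, let $y$ solve \eqref{eq:dual}, and put $\mu_j=y_j\gamma_j/(J\eps_j^2)$. Then $\sum_j\mu_j\gamma_j=1$. Also $\sum_jj\mu_j>0$, so $\mu$ comes from a semivalue. For $g\in\cC$, feasibility of $y$ gives $\sum_jy_jg_j\le\sum_jg_j/e_j$. Therefore
\[
\Big(\sum_j\mu_j\eps_j\sqrt{g_j}\Big)^2
=\frac1{J^2}\Big(\sum_jy_j\sqrt{\rho_jg_j}\Big)^2
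\le\frac1J\sum_jy_jg_j\le\frac1J\sum_j\frac{g_j}{e_j}.
\]
By \eqref{eq:exact}, $r(\mu)\le N^2/(e_nJ)$.

If $\rho\in\cC$, then $g=\rho$ and $y_j=1/e_j$ are feasible and have equal objectives. This proves \eqref{eq:rule}.

Finally, suppose $\rho$ is interior, and let $\mu$ be minimax with $\sum_j\mu_j\gamma_j=1$. By \eqref{eq:lower}, $\mu\ge0$. The ratio in \eqref{eq:exact} then equals its maximum $1/J$ at the interior point $g=\rho$. Setting its logarithmic derivative in $g_j$ to zero gives $\mu_j\eps_j/\sqrt{\rho_j}=1/(Je_j)$, which is \eqref{eq:rule}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
When $\rho$ is interior, \eqref{eq:rule} and $\sum_jjm_j=N$ determine $m$. By Proposition~\ref{prop:reduce}, a minimax semivalue is then uniquely minimax.

\smallskip\noindent(i) Here $e_j=j^2$, and $\rho_j$ is $j/\sigma^2$ or $j^2/\sigma^2$. Both vectors are interior by (C2). In both cases \eqref{eq:rule} gives $m_j\propto1/j$. In the first case $J=H_N/\sigma^2$.

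\smallskip\noindent(ii) The rule \eqref{eq:rule} gives $m_j\propto(\beta)_{j-1}/j!$, which is Beta$(1,\beta)$ by \eqref{eq:beta}. It remains to show that $\sigma^2\rho_j=j(\beta)_{j-1}/(j-1)!$ has positive basis coefficients. We use a form of the recurrence for the polynomials of \citet{bateman}. Set $c_0=0$ and $d_0=1$, and define
\[
c_{k+1}+c_k=2(2k+1)d_k\quad(k\ge0),\qquad
d_k-d_{k-1}=(\beta-1)\frac{c_k}{k^2}\quad(k\ge1).
\]
Then $c_1=2$. Eliminating $d$ gives, for $k\ge1$,
\[
\frac{c_{k+1}}{2k+1}=\frac{c_{k-1}}{2k-1}+2c_k\Big(\frac1{4k^2-1}+\frac{\beta-1}{k^2}\Big).
\]
The last bracket is positive when $\beta\ge3/4$. Hence $c_k>0$ for all $k\ge1$.

Put $g_j=\sum_{k\ge1}c_k\lambda_{j,k}$ and
\[
v_j=\sum_{k\ge0}d_k(\lambda_{j,k}-\lambda_{j,k+1})=1+(\beta-1)\sum_{k\ge1}\frac{c_k}{k^2}\lambda_{j,k}.
\]
By \eqref{eq:l1}, $j^2(v_j-v_{j-1})=(\beta-1)g_j$. For $\theta=1$ and $k\le j$, we have $\lambda_{j,k}=j!^2/\{(j-k)!\,(j+k)!\}$. It follows that, for $j\ge1$,
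\[
\frac{\lambda_{j-1,k}-\lambda_{j-1,k+1}}{2k+1}=\frac{\lambda_{j-1,k}}{j+k}
=\frac{j-k}{j^2}\lambda_{j,k}=\frac{j+k+1}{j^2}\lambda_{j,k+1}.
\]
Substituting $d_k=(c_k+c_{k+1})/\{2(2k+1)\}$ in $v_{j-1}$ now gives
\[
v_{j-1}=\sum_{k\ge1}\frac{c_k}{2}\,\frac{(j-k)+(j+k)}{j^2}\,\lambda_{j,k}=\frac{g_j}{j}.
\]
The two relations imply $v_j=v_{j-1}(j+\beta-1)/j$, with $v_0=1$. Thus $v_j=(\beta)_j/j!$, and $g_j=\sigma^2\rho_j$, as required.

\smallskip\noindent(iii) We have $\sigma^2\rho_j=j/(1+j/s)$. This vector is in $\cC$ by (C2) or (C3), so \eqref{eq:rule} applies.

\smallskip\noindent(iv) By assumption, $g_j=\rho_1\lambda_{j,1}/\lambda_{1,1}$ is feasible in \eqref{eq:primal}. The vector with $y_1=\lambda_{N,1}/(e_1\lambda_{1,1})$ and all other entries zero is feasible in \eqref{eq:dual}. By \eqref{eq:l1}, their objectives agree. Hence a vector $m$ supported on $j=1$ is minimax, and this is the vector of $\Delta_1$.
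\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
(i) Let $s'$ be the smallest element of $\{\theta,\theta+1,\dots\}\cup\{\infty\}$ with $s'\ge s$. By (C2) and (C3), $g_j=\sigma^{-2}j/(1+j/s')$ is feasible in \eqref{eq:primal}. Therefore
\[
\sigma^2J\le\sum_{j=1}^N\frac1{(j+\theta-1)(1+j/s')}\le\Lambda+O(1).
\]
Since $N^2/e_n=1-O(1/n)$, Theorem~\ref{thm:lp} gives $\cR^*\ge\sigma^2\Lambda^{-1}\{1-O(\Lambda^{-1})\}$.

By \eqref{eq:beta}, Beta$(1+N/s,1)$ has
\begin{equation}\label{eq:q}
\mu_j=\frac{q_j}{j\Sigma},\qquad
q_j=\prod_{l=1}^{j-1}\Big(1+\frac{N}{s(N-l)}\Big)^{-1},\qquad
\Sigma=\sum_{j=1}^N\frac{q_j}{j}.
\end{equation}
We have $q_j\le(1+1/s)^{1-j}$, so $\sum_jq_j/s\le2$. For $j\le N/2$ we have $q_j\ge1-2j/s$. Summing $q_j/j$ over $j\le\min(N,s)/2$ gives $\Sigma\ge\Lambda-O(1)$. Since $N^2\le e_n$ and $q_j\le1$, the upper bound in \eqref{eq:exact} yields
\[
r(\mu)\le\frac{\sigma^2}{\Sigma^2}\sum_jq_j\Big(1+\frac\theta j\Big)\Big(\frac1j+\frac1s\Big)
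\le\sigma^2\,\frac{\Sigma+O(1)}{\Sigma^2}
\le\frac{\sigma^2}{\Lambda}\{1+O(\Lambda^{-1})\}.
\]

\smallskip\noindent(ii) Take $g_j=j^2$ in \eqref{eq:exact}. Then $\sum_jg_j/e_j=O(N)$ and $\eps_j\ge\sigma/\sqrt{\min(N,s)}$. Since $\sum_jjm_j=N$, every semivalue with $m\ge0$ satisfies
\begin{equation}\label{eq:large}
\cR(p)\ge\frac{c\,\sigma^2N}{\min(N,s)\,(\sum_jm_j)^2}.
\end{equation}
For Data Shapley, $\sum_jm_j=H_N$.

\smallskip\noindent(iii) By \eqref{eq:beta},
\[
\sum_jm_j=\int\frac{1-(1-t)^N}{t}\,d\xi(t)\le\int\min(N,1/t)\,d\xi(t).
\]
For LOO, the Banzhaf value and $\beta>1$, this is bounded, so \eqref{eq:large} applies. For $\beta<1$, it is $O(N^{1-\beta})$, while $m_1=N\int(1-t)^{N-1}d\xi(t)\ge cN^{1-\beta}$. Thus $\mu_1$ is bounded below. Taking $g_j=\lambda_{j,1}$ in \eqref{eq:exact} gives $r(\mu)\ge c\sigma^2\mu_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
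In this proof, $\E$, $\|\cdot\|$, $r$ and $\cR^*$ refer to the Dirichlet law, with $\gamma_j=1$ and $\eps_j^2=\sigma^2(1/j+1/s)$. We write $\|\cdot\|_h$ and $r_h$ for the corresponding quantities under the reweighted law. Constants may depend on the objects fixed in the theorem. Put
\[
\eta(\mu)=\sum_j|\mu_j|\,\eps_j\sqrt{N/(n-j)}.
\]

\noindent[Step 1] \emph{A bound for remainders.}
Let $b\in\mathbb R^n$ sum to zero, with $n^{-1}\sum_ib_i^2=1$. The mean of $b(S)^2$ over $|S|=j$ is $j(n-j)/N$. By \eqref{eq:O} and the Cauchy--Schwarz inequality, every set function $G$ satisfies
\[
\frac1n\sum_i\big(N\Pi O_j(G)\big)_i^2\le\frac{jN}{n-j}\binom nj^{-1}\sum_{|S|=j}G(S)^2 .
\]
The following therefore holds under either law, even if $G$ depends on $P$:
\begin{equation}\label{eq:crude}
\text{if }\E G(S)^2\le C\eps_j^2/j\text{ whenever }|S|=j\in[N],\text{ then }\|\Phi_\mu(G)\|\le\sqrt C\,\eta(\mu).
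\end{equation}

\noindent[Step 2] \emph{Change of law.}
Abbreviate $h=h(P\varphi)$ and $h_S=\E[h\mid Z_S]$. The map $R\mapsto\tilde R$, where $\tilde R(S)=\sqrt{h_S}\,R(S)$, is a bijection from the admissible noises under the reweighted law to those under the Dirichlet law.

Given $Z_S$ with $|S|=j$, the measure $P$ is a Dirichlet process with concentration $\theta+j$ \citep{ferguson}. The conditional mean squared distance of $P\varphi$ from its conditional mean is thus at most $1/(\theta+j+1)$. Since $h$ is Lipschitz and bounded below,
\[
\E\big[(\sqrt{h/h_S}-1)^2\mid Z_S\big]\le\operatorname{Var}(h\mid Z_S)/h_S^2\le C/j .
\]
So $G(S)=\sqrt h\,R(S)-\tilde R(S)=(\sqrt{h/h_S}-1)\tilde R(S)$ satisfies the hypothesis of \eqref{eq:crude}. As $\|\Phi_\mu(R)\|_h=\|\Phi_\mu(\sqrt h\,R)\|$, we obtain
\begin{equation}\label{eq:change}
\big|\sqrt{r_h(\mu)}-\sqrt{r(\mu)}\big|\le C\eta(\mu)\qquad\text{for all }\mu\in\mathbb R^N.
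\end{equation}
We also have $r_h(\mu)\ge(\inf h/\sup h)\,r(\mu)$, by dividing a Dirichlet-admissible noise by $\sqrt{\sup h}$.

\medskip\noindent[Step 3] \emph{Upper bound.}
Let $\mu$ be as in \eqref{eq:q}. Use $\eps_j\le\sigma(j^{-1/2}+s^{-1/2})$, $\mu_j\le1/(j\Sigma)$ and $\sum_j\mu_j=1$, and split the sum at $j=n/2$. This gives
\[
\eta(\mu)=O(\Sigma^{-1}+s^{-1/2})=O(\Lambda^{-1}).
\]
By Taylor's formula,
\[
V(\bar\varphi_S)=V(P\varphi)+\frac1{|S|}\sum_{i\in S}\mathcal I_i+G(S),
\]
where $|G(S)|$ is at most a constant times the squared distance between $\bar\varphi_S$ and $P\varphi$. Given $P$, the vectors $\varphi(T_i)$ are bounded and i.i.d. Hence $G(S)$ has mean square $O(j^{-2})=O(\eps_j^2/j)$, and \eqref{eq:crude} applies.

The operator $\Phi_\mu$ maps the linear term to $\mathcal I$ minus its sample mean, and this mean has norm $O(n^{-1/2})$. By \eqref{eq:change} and Theorem~\ref{thm:floor}(i),
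\[
\|\Phi_\mu(U)-\mathcal I\|_h\le\sqrt{r(\mu)}+O(\Lambda^{-1})=(1+o(1))\,\sigma\Lambda^{-1/2}.
\]

\noindent[Step 4] \emph{Lower bound.}
Let $\sum_j\mu_j=1$. The noises $R$ and $-R$ are admissible together, so the worst-case squared error is at least $r_h(\mu)$. Let $\mu'$ agree with $\mu$ on $\{j:\Lambda^2<j\le n/2\}$ and vanish elsewhere. Put $\delta=\sum_j|\mu_j-\mu_j'|$.

Let $s''$ be the smallest element of $\{\theta,\theta+1,\dots\}$ with $s''\ge\Lambda^2$. By (C2) and (C3),
\[
g_j=\frac2{\sigma^2}\Big(\frac{j}{1+j/s''}+\frac{j^2}{n}\Big)
\]
lies in $\cC$, and $\sum_jg_j/e_j=O(\log\Lambda)$. If $j\le\Lambda^2$ or $j>n/2$, then $g_j\ge j/\sigma^2\ge\eps_j^{-2}$. By \eqref{eq:exact} and the last sentence of Step 2,
\[
r_h(\mu)\ge c\,\delta^2/\log\Lambda .
\]
If $\delta\ge\Lambda^{-1/4}$, this exceeds $\sigma^2/\Lambda$ for large $\Lambda$.

Otherwise, $\sum_j|\mu_j'|\ge1-\Lambda^{-1/4}$. The noise may be set to zero at any chosen cardinalities, so $r_h(\mu)\ge r_h(\mu')$. On the support of $\mu'$, we have $\eps_j\sqrt{N/(n-j)}=O(\Lambda^{-1})$. By \eqref{eq:change}, \eqref{eq:lower} and Theorem~\ref{thm:floor}(i),
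\[
\sqrt{r_h(\mu')}\ge\big\{\sqrt{\cR^*}-O(\Lambda^{-1})\big\}\sum_j|\mu_j'|\ge(1-o(1))\,\sigma\Lambda^{-1/2}.
\]
Both estimates are uniform in $\mu$, which completes the proof.
\end{proof}

\end{document}
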